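\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Mean Square Estimate for\\ Stochastic Interpolation Neural Network Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Saini and Singh: the mean square error of their stochastic interpolation neural network operators (SINNOs) is at most the modulus of continuity of the process. At any given time, all but at most one of the sigmoidal neurons are saturated, so the output lies on the segment between two neighbouring samples. The proof starts from the definitions and needs neither a lemma on the activation function nor monotonicity of the sigmoidal function. We also show that the two properties which it does use are necessary for the estimate.
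\end{abstract}

\section{Introduction}

Networks with one hidden layer of sigmoidal neurons can approximate any continuous function on a compact set, by the theorems of Cybenko \cite{Cy} and Funahashi \cite{Fu}. \emph{Neural network operators}, which go back to Cardaliaguet and Euvrard \cite{CE}, build such networks explicitly from samples of the function. Costarelli \cite{Co} obtained interpolating operators from the ramp function, and Qian and Yu \cite{QY} replaced the ramp by any member of a class $\mathcal A(m)$ of sigmoidal functions.

Saini and Singh \cite{SS} applied the latter construction to a second-order process $(X_t)_{t\in[0,T]}$. Their main result \cite[Theorem 3.6]{SS} is the estimate
\[
\mathbb E\big[|\mathcal S_n(X,t)-X_t|^2\big]\le \mathcal W(X,T/n),\qquad t\in[0,T],
\]
for the resulting operators $\mathcal S_n$, together with the uniform convergence that follows when $X$ is mean square continuous. Here $\mathcal W$ is the mean square modulus of continuity.

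Their proof works with a bell-shaped activation function. It imports three properties of this function from earlier papers: non-negativity, a bound on the support, and a partition of unity \cite[Lemma 2.5]{SS}. These reduce the error to two terms, which are estimated by convexity of the square. The deterministic estimate is proved from the same lemma, with the triangle inequality as the last step; see Bhat and Khan \cite[Theorem 3]{BK}. These are the simplest earlier proofs known to us.

\medskip
In this paper we dispense with the lemma by looking at the sigmoidal neurons themselves. Their outputs always form a list
\[
1,\dots,1,\lambda,0,\dots,0,\qquad 0\le\lambda\le1,
\]
and the weights of the samples are the consecutive differences of this list. This one observation replaces the three properties, and the theorem then follows because balls are convex.

The earlier proofs are already short, so the saving is modest. The reduction to two nodes and the use of convexity belong to them, and what we simplify is the route to that reduction. The ingredients are also familiar. Costarelli and Spigler \cite{CS} use the fact that distant neurons are nearly $0$ or $1$, and Acu and Ra\c sa \cite{AR}, among others, write the weights as consecutive differences in order to sum them.

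\section{Preliminaries}

Fix $T>0$, $m>0$ and a probability space $(\Omega,\mathcal F,\mathbb P)$, and put $\mathcal T=[0,T]$. A \emph{second-order process} is a family $X=(X_t)_{t\in\mathcal T}$ of real random variables in $L^2=L^2(\Omega,\mathcal F,\mathbb P)$. It is \emph{mean square continuous} if $t\mapsto X_t$ is continuous for the norm $\|Y\|=(\mathbb E|Y|^2)^{1/2}$.

\begin{definition}
For $h>0$, the \emph{modulus of continuity} of $X$ is
\[
\mathcal W(X,h)=\sup\big\{\|X_s-X_t\|^2: s,t\in\mathcal T,\ |s-t|\le h\big\}\in[0,\infty].
\]
\end{definition}

\begin{definition}
We call $\eta:\mathbb R\to\mathbb R$ \emph{sigmoidal} if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. The class $\mathcal A(m)$ consists of the non-decreasing functions $\eta$ with
\begin{equation}\label{eq:sat}
\eta(u)=0\quad\text{for } u\le -m,\qquad \eta(u)=1\quad\text{for } u\ge m.
\end{equation}
\end{definition}

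In particular, every $\eta\in\mathcal A(m)$ takes its values in $[0,1]$.

\section{Stochastic Interpolation Neural Network Operators}

In this section, we recall the operators and prove the main theorem. We then read off their other approximation properties and show that our hypotheses on $\eta$ cannot be weakened.

\begin{definition}[\cite{SS}]
For $n\ge1$, let $\delta=T/n$ and $t_k=k\delta$. The SINNOs generated by $\eta$ are
\begin{equation}\label{eq:def}
\mathcal S_n(X,t)=\sum_{k=0}^n X_{t_k}\,\varphi\Big(\frac{2m}{\delta}(t-t_k)\Big),\qquad t\in\mathcal T,
\end{equation}
where $\varphi(u)=\eta(u+m)-\eta(u-m)$ is the \emph{activation function}.
\end{definition}

\begin{theorem}[Mean square estimate]\label{thm:main}
Let $\eta\in\mathcal A(m)$ or, more generally, let $\eta:\mathbb R\to[0,1]$ satisfy \eqref{eq:sat}. Then, for every second-order process $X$,
\begin{equation}\label{eq:main}
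\mathbb E\big[|\mathcal S_n(X,t)-X_t|^2\big]\le\mathcal W(X,\delta),\qquad t\in\mathcal T,\ n\ge1.
\end{equation}
If $X$ is mean square continuous, then $\mathcal W(X,\delta)\to0$ as $n\to\infty$, so that $\mathcal S_n(X,t)\to X_t$ in $L^2$, uniformly in $t\in\mathcal T$.
\end{theorem}

\begin{proof}
Let $t\in[t_i,t_{i+1}]$, where $0\le i<n$. The weight of $X_{t_k}$ in \eqref{eq:def} is $c_k-c_{k+1}$, where $c_k=\eta\big(m+\frac{2m}{\delta}(t-t_k)\big)$. By \eqref{eq:sat}, $c_k=1$ for $k\le i$ and $c_k=0$ for $k\ge i+2$. Hence, with $\lambda=c_{i+1}$,
\begin{equation}\label{eq:seg}
\mathcal S_n(X,t)=(1-\lambda)X_{t_i}+\lambda X_{t_{i+1}}.
\end{equation}
The closed ball in $L^2$ with centre $X_t$ and radius $\mathcal W(X,\delta)^{1/2}$ contains $X_{t_i}$ and $X_{t_{i+1}}$. Since $0\le\lambda\le1$, it contains $\mathcal S_n(X,t)$, which is \eqref{eq:main}. Finally, a continuous map from the compact interval $\mathcal T$ to $L^2$ is uniformly continuous, which means that $\mathcal W(X,\delta)\to0$.
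\end{proof}

This proves \cite[Theorem 3.6]{SS} in full, and nothing below is needed for it. For later use, note that the derivation of \eqref{eq:seg} used only \eqref{eq:sat}, and that
\begin{equation}\label{eq:lambda}
\lambda=\eta\big((2\theta-1)m\big)\qquad\text{when } t=t_i+\theta\delta,\quad 0\le\theta\le1.
\end{equation}

\begin{corollary}[Further approximation properties]\label{cor}
Under the hypotheses of Theorem~\ref{thm:main}, the following hold for every second-order process $X$, every $n\ge1$ and every $t\in\mathcal T$.
\begin{enumerate}
\item[(i)] $\mathbb E|\mathcal S_n(X,t)|^2\le\max_{0\le k\le n}\mathbb E|X_{t_k}|^2$.
\item[(ii)] $\mathcal S_n(X,t_k)=X_{t_k}$ for $0\le k\le n$, and $\mathcal S_n(1,t)=1$.
\item[(iii)] If $C,\alpha>0$ and $\mathbb E|X_r-X_s|^2\le C|r-s|^\alpha$ on $\mathcal T$, then $\mathbb E|\mathcal S_n(X,t)-X_t|^2\le C(T/n)^\alpha$.
\item[(iv)] $\mathbb P\big(|\mathcal S_n(X,t)-X_t|\ge\varepsilon\big)\le\varepsilon^{-2}\,\mathcal W(X,\delta)$ for every $\varepsilon>0$.
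\item[(v)] $|\mathcal S_n(X,t)(\omega)-X_t(\omega)|\le\sup_{s\in\mathcal T,\,|s-t|\le\delta}|X_s(\omega)-X_t(\omega)|$ for every $\omega\in\Omega$.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (i) and (v) follow from \eqref{eq:seg} as before, using a ball about $0$ in $L^2$ and an interval about $X_t(\omega)$ in $\mathbb R$, respectively. Part (ii) follows from \eqref{eq:seg}, since $\lambda=0$ for $\theta=0$ and $\lambda=1$ for $\theta=1$. For (iii), insert $\mathcal W(X,\delta)\le C\delta^\alpha$ in \eqref{eq:main}. For (iv), combine \eqref{eq:main} with Markov's inequality.
\end{proof}

\begin{remark}
Part (i) gives the boundedness theorem \cite[Theorem 3.2]{SS} with constant $1$, without discrete moments of $\varphi$. By (v), $\mathcal S_n(X,t)\to X_t$ almost surely if almost every path is continuous at $t$. Square integrability alone, as assumed in \cite[Theorem 3.10]{SS}, does not suffice for this. Indeed, if $t/T$ is irrational and $X_s=\mathbf 1_{\{s=t\}}$, then $\mathcal S_n(X,t)=0$ for all $n$, while $X_t=1$.
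\end{remark}

We now show that the proof of Theorem~\ref{thm:main} uses no more about $\eta$ than the estimate itself implies.

\begin{theorem}[Necessity of the hypotheses]\label{thm:converse}
Let $\eta$ be a sigmoidal function for which \eqref{eq:main} holds for every second-order process. Then $\eta$ satisfies \eqref{eq:sat} and $0\le\eta\le1$.
\end{theorem}

\begin{proof}
For $X\equiv1$, the estimate gives $\mathcal S_n(1,t)=1$. With $t=x\delta$, the sum telescopes to
\[
\eta(m+2mx)-\eta\big(-m-2m(n-x)\big)=1,\qquad 0\le x\le n.
\]
Letting $n\to\infty$ with $x$ fixed gives $\eta=1$ on $[m,\infty)$. The same identity then gives $\eta=0$ on $(-\infty,-m]$. So \eqref{eq:sat} holds, and with it \eqref{eq:seg} and \eqref{eq:lambda}.

Now take $n=1$ and $t=\theta T$ with $0<\theta<1$. The deterministic processes $\mathbf 1_{\{s=T\}}$ and $\mathbf 1_{\{s=0\}}$ vanish at $t$ and have modulus $1$. For them, \eqref{eq:main} reads $\lambda^2\le1$ and $(1-\lambda)^2\le1$. Thus $0\le\lambda\le1$, and by \eqref{eq:lambda} every value of $\eta$ on $(-m,m)$ is such a $\lambda$.
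\end{proof}

\section{Application}

Formula \eqref{eq:seg} also gives exact errors. For the deterministic process $X_s=\cos^2(\pi s/\delta)$, all samples equal $1$, while $X_{\delta/2}=0$ and $\mathcal W(X,\delta)=1$. Equality therefore holds in \eqref{eq:main} at $t=\delta/2$. The constant $1$ is thus best possible for every admissible $\eta$ and every $n$.

For standard Brownian motion $B$ and $t=t_i+\theta\delta$, the error is $\lambda(B_{t_{i+1}}-B_t)-(1-\lambda)(B_t-B_{t_i})$. The two increments are centred and independent, so
\[
\mathbb E\big[|\mathcal S_n(B,t)-B_t|^2\big]
=\delta\big[\lambda^2(1-\theta)+(1-\lambda)^2\theta\big]
=\delta\big[\theta(1-\theta)+(\lambda-\theta)^2\big].
\]
The first term on the right is the classical variance of the Brownian bridge. The second vanishes for all $\theta$ exactly when $\eta$ is the ramp function, that is, $\eta(u)=(u+m)/(2m)$ on $[-m,m]$. In that case the largest mean square error is $\delta/4$, compared with the general bound $\mathcal W(B,\delta)=\delta$.

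\section{Conclusion}

The theorem of Saini and Singh rests on two facts: at most one neuron is unsaturated at any time, and balls in $L^2$ are convex. The same facts give boundedness, interpolation and the path-wise estimate. Among sigmoidal functions, the mean square estimate holds precisely for those with values in $[0,1]$ that satisfy \eqref{eq:sat}.

\end{document}
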